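# Random Search Neural Networks Need $n^{1-o(1)}$ Depth-First Searches, but Only $O(\log n)$ Frontier Searches

Claude

*Autonomous unpublished manuscript*

## Abstract

Random search neural networks (RSNNs) represent a graph by a batch of random depth-first searches. On $n$-node graphs of bounded degree, $O(\log n)$ searches cover every edge and make RSNNs universal. We determine what happens without the degree bound. We construct two graphs, each with fewer than $2n$ edges and only two nodes of degree above four, on which batches of $n^{1-o(1)}$ searches have *exactly the same distribution*. No RSNN with this budget separates them, regardless of its depth or how many forward passes are averaged. Yet message passing separates them, and $O(\log n)$ random walks of linear length reconstruct them with high probability. The exponent is optimal, since $n$ searches always suffice. We then show that the obstacle is the depth-first rule itself. If each step follows a uniformly random edge out of the visited set, the distribution of $O(\log n)$ searches determines *every* connected graph, including dense graphs in which almost all edges go unseen. No constant number of such searches suffices.

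## 1 Introduction

Random walk neural networks (RWNNs) apply sequence models to walks sampled from a graph [2, 3, 4]. Their universality guarantees ask the walks to record the whole graph, which can take many steps. Ito, Koutra and Wiens [1] introduced *random search neural networks* (RSNNs), which sample depth-first searches (DFS) instead. They proved that $O(\Delta\log n)$ searches cover all edges of an $n$-node graph of maximum degree $\Delta$ with high probability, and deduced universality on sparse graphs of bounded degree. Dense graphs, and expressivity when coverage is out of reach, were left open.

Coverage does not settle these questions. The invariant predictor of an RSNN is an expectation over batches, and different batches see different edges. Moreover, the probability of a search depends on edges that the search never traverses. A small batch could therefore determine a graph in distribution while missing most of it in every sample. We ask how many searches a batch needs for maximal expressivity, and find that the answer depends sharply on the search rule. Our contributions are as follows:

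- **An Almost Linear Lower Bound for DFS.** On sparse graphs with two high-degree nodes, $n^{1-o(1)}$ searches can carry no information about which of two graphs they came from. The exponent is optimal.
- **Separation from Message Passing and Walks.** Message passing distinguishes these two graphs, and so do $O(\log n)$ walks of length $O(n)$. The advantage of searches over walks can thus be reversed on sparse graphs.
- **Logarithmic Sampling on All Graphs.** For *frontier search*, which has the same output format and runtime as DFS, $\lceil5\log n\rceil+1$ searches determine every connected graph in distribution. We also prove that a growing number is necessary.

## 2 Background and Preliminaries

We first specify what a search reveals, and then define the notion of expressivity that we study.

### 2.1 Notation and Random Searches on Graphs

Input graphs are simple and connected, with $n\ge2$ nodes. Nodes may have features, which isomorphisms must preserve. Logarithms are in base two.

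A *run* of a search is a visiting order $v_1,\dots,v_n$ together with a spanning tree in which every node after $v_1$ has an earlier parent. Its $i$-th *frontier size* $\partial_i$ is the number of edges leaving $\{v_1,\dots,v_i\}$.

*Random DFS* starts with a uniformly random node on a stack. If the top node has an unvisited neighbor, one is chosen uniformly, visited and pushed. Otherwise the top node is popped. This is equivalent to the procedure with independent random neighbor orders analyzed in [1, Appendix A.2].

### 2.2 Random Search Neural Networks

The *record* of a run, with window $s\ge1$, consists of:

1. the visiting order and the tree;
2. the degree and features of every node;
3. the frontier sizes;
4. whether $v_i$ and $v_j$ are adjacent, for all $|i-j|\le s$.

The *batch* $B_{m,s}(G)$ consists of $m$ independent records, with each node renamed by its position in the first run. Its distribution depends only on the isomorphism class of $G$.

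We allow an RSNN with budget $m$ to be any function of the batch, possibly randomized. This includes the architecture of [1] at any depth, with adjacency encodings, node-level aggregation across searches, and shared anonymous tags. If different layers use different searches, $m$ counts all of them.

### 2.3 Expressivity in Distribution

As in [2, 5], we compare graphs through the distributions of their samples. A search rule is *complete with budget $m$* on a class of graphs if, within that class,

$$B_{m,s}(G)\overset{d}{=}B_{m,s}(H)\quad\Longrightarrow\quad G\cong H.$$

If two graphs have equally distributed batches, every RSNN has the same output distribution on both. In particular, the invariant predictor $\Phi(G)=\mathbb E[f_{\mathrm{RSNN}}(G)]$ takes the same value on both. We write $m_{\mathrm{DFS}}(n,s)$ for the least budget with which DFS is complete on all $n$-node graphs.

We also use the fact that message-passing neural networks (MPNNs) with injective aggregation distinguish the same graphs as color refinement, or 1-WL [6, 7].

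## 3 Expressive Power of Depth-First Search

In this section we determine the budget that DFS requires, up to a factor $n^{o(1)}$.

### 3.1 The Role of Hubs: RSNNs vs. MPNNs and RWNNs

**Theorem 3.1 (Almost Linearly Many Searches Are Necessary).** *For every sufficiently large $n$, there are two featureless $n$-node graphs $G^0\not\cong G^1$ with the following properties. Each has fewer than $2n$ edges and only two nodes of degree greater than four, and:*

*(a) Under random DFS,*

$$B_{m,s}(G^0)\overset{d}{=}B_{m,s}(G^1)\qquad\text{whenever}\qquad ms\le \frac{n}{2^{5\sqrt{\log n}}}.$$

*(b) 1-WL, and hence an MPNN, distinguishes $G^0$ from $G^1$.*

*(c) For $0<\delta<1$, on either graph, $\lceil\log(2n/\delta)\rceil$ independent uniform random walks of length $72n$ traverse every edge with probability at least $1-\delta$.*

By (c), walks with shared anonymous tags identify the graph from $O(n\log n)$ tokens with high probability. By (a), searches with a constant window do no better than guessing, even with $n^{2-o(1)}$ tokens per forward pass and unlimited passes.

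Part (a) also holds if DFS runs are sampled uniformly from the set of all runs. It holds as well if the top node $u$ chooses an unvisited neighbor $v$ with probability proportional to any positive function of $(\deg u,\deg v)$. Thus the minimum-degree rule used for walks in [3] does not help.

*Insights of the analysis.* We place many bits in small dead ends. Each dead end is joined to two hubs, and its bit specifies which of two nodes meets which hub. DFS cannot back out of a dead end until it has visited both hubs, so it reaches both hubs after touching at most four dead ends. From then on, the hub edges of the remaining dead ends affect the search only through hub tree edges and the window. A shallow recursive arrangement limits the hubs to $n^{o(1)}$ tree edges into dead ends. Hence the probability of each record depends on only $n^{o(1)}+4s$ bits. Parity gadgets make the isomorphism class independent of every set of at most $n^{1-o(1)}$ bits. Details are in Appendix A.1.

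### 3.2 A Matching Upper Bound

**Theorem 3.2 (The Budget of DFS).** *Random DFS is complete with budget $\Delta+1$ on graphs of maximum degree at most $\Delta$. Consequently, for every window $s=n^{o(1)}$,*

$$n^{1-o(1)}\le m_{\mathrm{DFS}}(n,s)\le n.$$

The graphs of Theorem 3.1 have $\Delta<n$. The linear dependence on $\Delta$ in the bound of [1] is therefore necessary up to a factor $\Delta^{o(1)}$, even on sparse graphs and even if the goal is only separation in distribution.

## 4 Frontier Search

We now change the search rule and keep the record format of Section 2.2.

### 4.1 Search via Random Frontier Edges

*Frontier search* starts at a uniformly random node. At each step it chooses a uniformly random edge from the visited set to its complement, and visits the new endpoint through that edge. This is the classical growth process of first-passage percolation with exponential edge lengths.

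Two properties matter for us. Every spanning tree can occur, and the probability of a run can be read from its record:

$$\Pr[\text{run}]=\frac{1}{n\,\partial_1\partial_2\cdots\partial_{n-1}}.\tag{1}$$

### 4.2 From Sparse Patterns to Universal Approximation

A *pattern* is a graph $F$ on $[n]$ with node features. Let $\operatorname{emb}(F,G)$ count the feature-preserving bijections $[n]\to V(G)$ that map edges to edges.

**Lemma 4.1 (Logarithmically Many Trees Witness Non-Isomorphism).** *If $G\not\cong H$ have $n$ nodes, then $\operatorname{emb}(F,G)\ne\operatorname{emb}(F,H)$ for some pattern $F$ that is a union of $\lceil5\log n\rceil+1$ spanning trees on $[n]$.*

Equation (1) lets us recover each such count from the distribution of a batch.

**Theorem 4.2 (Logarithmic Sampling Is Complete on All Graphs).** *For every $s$, frontier search is complete with budget $m=\lceil5\log n\rceil+1$ on all $n$-node graphs.*

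On a graph with $\Omega(n^2)$ edges, these searches traverse only an $O(\log n/n)$ fraction of the edges. Edge coverage is therefore not necessary for a maximally expressive invariant predictor.

**Corollary 4.3 (Universality Without Coverage).** *Let $f$ be an isomorphism-invariant, vector-valued function on a finite set of $n$-node graphs, and let $m$ be as in Theorem 4.2. There are a real-valued function $g$ of frontier-search batches and a piecewise linear readout $\psi$ such that*

$$f(G)=\psi\big(\mathbb E[g(B_{m,s}(G))]\big)$$

*for every graph in the set. The function $g$ may be chosen from any model class that approximates all functions on a finite set of batches.*

The budget cannot be made constant.

**Proposition 4.4 (A Growing Budget Is Necessary).** *Fix $s$. For infinitely many $n$, frontier search needs budget $\Omega(\log\log n/\log\log\log n)$ to be complete on $n$-node graphs with features.*

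### 4.3 Coverage and Runtime Complexity

Frontier search keeps the edge inclusion bound behind the coverage guarantee of [1]. It also handles our hard pair within a single batch.

**Proposition 4.5 (Coverage).** *The tree of a frontier search contains any given edge $uv$ with probability at least $1/\max\{\deg u,\deg v\}$. On the graphs of Theorem 3.1, $O(\log(n/\delta))$ frontier searches cover every edge with probability at least $1-\delta$.*

To sample a frontier search, keep a bag of edges incident to visited nodes. Remove edges uniformly at random, and discard those with both endpoints visited. Visiting $v$ changes the frontier size by $\deg v$ minus twice the number of visited neighbors of $v$. A search therefore takes $O(|E|)$ time and produces $n$ tokens, as DFS does.

## 5 Discussion and Conclusion

We have shown that the search rule can change the budget needed for maximal expressivity from almost linear to at most logarithmic. Two hubs are enough to defeat DFS, while frontier search needs no assumption on degrees or density.

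The closest earlier work is [1]. Its coverage and universality theorems assume bounded degree, so Theorem 3.1 does not contradict them. It shows that sparsity cannot replace that assumption. For walks, Micali and Zhu [5] reconstruct graphs from distributions of anonymous walks, Tönshoff et al. [2] study distributions of windowed features, and Kim et al. [3] derive universality from cover times.

Our parity gadget is a variant of that of Cai, Fürer and Immerman [8], and its recursive use follows the standard composition of XOR secret sharing. The new ingredient is the proof that DFS probabilities depend on very few of the bits. Lemma 4.1 builds on the inclusion–exclusion and counting arguments of Lovász [9] and Müller [10], which yield distinguishing patterns with $O(n\log n)$ edges. Such a pattern may have a dense part that few trees cannot cover, so we control every node subset at once. Dvořák [11] showed that homomorphism counts from 2-degenerate graphs are complete, but those patterns can have many more than $n$ nodes and can have dense images. See [12] for related work on separating graphs by low-degree polynomials.

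Our results have limitations. They are asymptotic, and the hard graphs are much larger than the benchmark graphs in [1]. Theorem 4.2 concerns distributions and gives no polynomial bound on the number of batches needed to estimate the expectation. The pseudocode in [1, Algorithm 2] marks all neighbors of a node at once, which gives a different traversal from the DFS analyzed in that paper. Theorem 3.1 concerns the analyzed DFS. Finally, the exact budget of frontier search remains open between the bounds of Proposition 4.4 and Theorem 4.2.

## A Mathematical Proofs

### A.1 Expressive Power of Depth-First Search (Theorems 3.1 and 3.2)

We construct a family of graphs indexed by bit strings. We show that the isomorphism class is hidden from small sets of bits, and that the probability of a DFS record depends only on a small set. We then treat message passing and walks.

#### A.1.1 The Construction

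Fix integers $k\ge2$, $d\ge1$ and $t\ge1$.

**Definition A.1 (Units).** A *unit of level $0$*, or *leaf*, is a path on four nodes $r,p,q,o$, in this order, with root $r$. A *unit of level $j\ge1$* consists of:

- a root $r$;
- *connectors* $z_i^a$, for $0\le i\le k$ and $a\in\{0,1\}$;
- $4k$ disjoint *children* $U_i^{ab}$, for $1\le i\le k$ and $a,b\in\{0,1\}$, each a unit of level $j-1$.

The root $r$ is joined to $z_0^0$ and $z_k^0$. The root of $U_i^{ab}$ is joined to $z_{i-1}^a$ and $z_i^b$. The *interior* $U^\circ$ of a unit $U$ is the set of all its nodes except its root.

A unit of level $d$ has $L=(4k)^d$ leaves. For $x\in\{0,1\}^L$, the graph $G_x$ consists of one such unit, two *hubs* $h_0,h_1$, and $t$ pendant nodes attached to $h_0$. In each leaf $\lambda$, we join $p$ to $h_{x_\lambda}$ and $q$ to $h_{1-x_\lambda}$.

All the graphs $G_x$ have the same node set and the same degree at each node. The hubs have degrees $L+t$ and $L$, the nodes $p,q$ have degree three, and every non-hub has degree at most four. The following property is immediate from the definition.

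> **(D)** The interior of every unit is connected and contains a neighbor of each hub. Its only outside neighbors are the root of that unit and the two hubs.

There are $I=(L-1)/(4k-1)$ units of positive level, so

$$n=4L+(2k+3)I+2+t\le5L+2+t,\qquad |E|=5L+(8k+2)I+t\le 8L+t<2n.\tag{2}$$

**Definition A.2 (Types).** Under an assignment $x$, a leaf $\lambda$ has type $x_\lambda$. A unit of positive level has type $\tau$ if there is $y\in\{0,1\}^k$ with $y_1\oplus\dots\oplus y_k=\tau$ such that each child $U_i^{ab}$ has type $y_i\oplus a\oplus b$.

A unit has at most one type, since $y_i$ must be the type of $U_i^{00}$. We define a distribution $\mu_\tau$ on assignments of type $\tau$ recursively. For a leaf, the bit is $\tau$. For any other unit, choose $y$ uniformly with parity $\tau$, and sample the children independently from $\mu_{y_i\oplus a\oplus b}$.

**Lemma A.3 (Types Are Hidden).**

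*(i) Two units of the same level and type are isomorphic by a map that sends root to root and preserves adjacency to each hub.*

*(ii) In a unit of level $j$, the distributions $\mu_0$ and $\mu_1$ have the same marginal on every set $S$ of fewer than $k^j$ leaves.*

*Proof.* We use induction on the level. Both claims are trivial for leaves.

(i) Let $y,y'$ be the vectors of the two units, and put $c_i=\bigoplus_{l\le i}(y_l\oplus y'_l)$. The parities agree, so $c_0=c_k=0$. Send $z_i^a$ to $z_i^{a\oplus c_i}$, and send $U_i^{ab}$ to $U_i^{a\oplus c_{i-1},\,b\oplus c_i}$. The target child has type

$$y_i'\oplus a\oplus b\oplus c_{i-1}\oplus c_i=y_i\oplus a\oplus b,$$

so induction supplies the map on each child. The edges at the connectors and at the root are preserved.

(ii) For some $i$, the four children $U_i^{ab}$ together contain fewer than $k^{j-1}$ leaves of $S$. Given $y$, the children are independent. By induction, the conditional distribution of $x|_S$ does not depend on $y_i$. The other $k-1$ coordinates of $y$ are uniform under both $\mu_0$ and $\mu_1$. ∎

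Let $G^\tau$ be any $G_x$ whose top unit has type $\tau$. By (i), it is well defined up to isomorphism.

#### A.1.2 A Search Depends on Few Bits

Fix a DFS run on some $G_x$. Let $h'$ be the hub visited second, and let $W$ be the set of nodes visited up to and including $h'$. Call a unit *early* if its interior meets $W$.

**Lemma A.4 (Few Early Units and Few Hub Edges).** *At most four units of each level are early. At most $16kd$ non-early leaves are joined to a hub by a tree edge.*

*Proof.* Let $P$ be the stack just after $h'$ is pushed. It is a path from the starting node to $h'$. Let $Z$ consist of the starting node and the neighbors of the hubs along $P$. Since $h'$ is an endpoint of $P$, we have $|Z|\le4$. We show that the interior of every early unit $U$ meets $Z$.

A node of $W\setminus P$ was popped before $h'$ was visited. Hence all its neighbors lie in $W$, and it is not adjacent to $h'$. If $U^\circ$ avoided $P$, its connectedness would give $U^\circ\subseteq W\setminus P$. This is impossible, since $U^\circ$ contains a neighbor of $h'$.

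We may therefore take a maximal subpath of $P$ inside $U^\circ$. If it contains the starting node, it meets $Z$. Otherwise it has two distinct neighbors along $P$ outside $U^\circ$. By (D), one of them is a hub, so it again meets $Z$. Interiors of units of the same level are disjoint, which proves the first claim.

Now let $U$ be non-early. Both hubs are visited before all of $U^\circ$, so in any tree edge between a hub and $U^\circ$, the hub is the parent. Let $w$ be the first node of $U^\circ$ to be visited. At that time $U^\circ$ is connected and otherwise unvisited, so all its other nodes become descendants of $w$. Their parents are $w$ or descendants of $w$, and so are not hubs. Thus at most one tree edge joins $U^\circ$ to the hubs.

Every non-early leaf lies in a maximal non-early unit. Either the top unit is the only such unit, or each of them is a child of an early unit. There are therefore at most $4d\cdot4k$ of them. ∎

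Let $P_x(\rho)$ be the probability that one DFS on $G_x$ produces the record $\rho$, before any renaming of nodes.

**Lemma A.5 (Locality of Record Probabilities).** *For every $\rho$, the function $x\mapsto P_x(\rho)$ depends on at most $16kd+4s+4\le20kds$ coordinates.*

*Proof.* We may assume that $P_x(\rho)>0$ for some $x$. Let $J$ be the set of leaves that are early, have a tree edge to a hub, or have $p$ or $q$ within $s$ positions of a hub. This set is determined by $\rho$, and Lemma A.4 gives $|J|\le4+16kd+4s$. It suffices to show that $P_{x'}(\rho)=P_x(\rho)$ whenever $P_x(\rho)>0$ and $x'$ agrees with $x$ on $J$.

Consider a leaf outside $J$. Its interior is first entered after both hubs are visited, and it is not entered from a hub. It is therefore entered through the edge $rp$. The only unvisited neighbor of $p$ is then $q$, which is visited next. Consequently:

> **(∗)** Whenever a hub is on top of the stack, $p$ and $q$ are either both visited or both unvisited. Whenever $p$ or $q$ is on top, both hubs are visited.

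Replay the same pushes and pops on $G_{x'}$. Every tree edge is still present. We claim that at each step, the unvisited neighbors of the top node have the same multiset of degrees in both graphs.

- If the top node is a hub, then by (∗) each leaf outside $J$ contributes either one unvisited neighbor of degree three in both graphs, or none in both.
- If it is $p$ or $q$ in a leaf outside $J$, its hub neighbor is visited in both graphs.
- Every other node has the same neighbors in both graphs.

So the run is valid on $G_{x'}$ and has the same probability, also under degree-biased choices.

It remains to compare the rest of the record. Degrees do not depend on $x$. No changed pair lies within the window, by the definition of $J$. Finally, count the hub edges of a leaf outside $J$ that lie in the frontier. Before $h'$ is visited, this is the number of visited hubs. Afterwards, it is the number of unvisited nodes among $p,q$. Neither number depends on the bit of the leaf, so the frontier sizes agree. ∎

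**Lemma A.6 (Identical Batches).** *If $20kd\cdot ms<k^d$, then $B_{m,s}(G^0)\overset{d}{=}B_{m,s}(G^1)$.*

*Proof.* For any records $\rho_1,\dots,\rho_m$, the product $\prod_iP_x(\rho_i)$ depends on fewer than $k^d$ coordinates. By Lemma A.3(ii),

$$\mathbb E_{x\sim\mu_0}\prod_{i=1}^mP_x(\rho_i)=\mathbb E_{x\sim\mu_1}\prod_{i=1}^mP_x(\rho_i).$$

Sum over all tuples that give a specified batch after renaming. Every $G_x$ drawn from $\mu_\tau$ is isomorphic to $G^\tau$, so the two sums are the probabilities of that batch on $G^0$ and $G^1$.

For uniform sampling from all runs, use the indicators $\mathbf 1[P_x(\rho)>0]$, which depend on the same coordinates. Summing their expectations over $\rho$ shows that $G^0$ and $G^1$ have equally many runs. The same product argument then applies. ∎

#### A.1.3 Message Passing and Walks

**Lemma A.7.** *1-WL distinguishes $G^0$ from $G^1$.*

*Proof.* Take the stable coloring of their disjoint union, and call a node set *definable* if it is a union of color classes. The set of nodes of a given degree is definable. Definable sets are closed under Boolean operations and taking neighborhoods. Hence the set of nodes reachable from one definable set within another is definable.

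The copies of $h_0$, and those of $h_1$, are definable by degree. Among the degree-three neighbors of hubs, the nodes $q$ are those with a neighbor of degree one, and the rest are the nodes $p$. The nodes $o$, the pendant nodes and the leaf roots are then definable too.

Let $R_j$ be the set of roots of level $j$. Let $D_j$ consist of the hubs, the pendant nodes and all nodes in units of level $j$. The connectors of level $j+1$ are the neighbors of $R_j$ outside $D_j$. Their neighbors outside $D_j$ form $R_{j+1}$. By induction, all these sets are definable.

Let $R_j^\tau$ be the set of roots of level $j$ and type $\tau$. We show that it is definable. For $j=0$, the type is given by the hub adjacent to $p$.

In a unit of level $j+1$ and type $\tau$, the child $U_i^{ab}$ has type $0$ exactly when $b=a\oplus y_i$. The connectors and the roots of the type-$0$ children therefore induce two disjoint paths, joining $z_0^a$ to $z_k^{a\oplus\tau}$ for $a=0,1$. Add the root of the unit, which is adjacent to $z_0^0$ and $z_k^0$. In the resulting subgraph, the root can reach $\{z_0^1,z_k^1\}$ exactly when $\tau=1$. These two nodes are precisely the connectors of the unit that have degree two in the full graph. So $R_{j+1}^1$ and $R_{j+1}^0$ are definable.

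Finally, $R_d^0$ is a single node of $G^0$, so its color does not occur in $G^1$. ∎

**Lemma A.8.** *On any $G_x$, a uniform random walk of length $72n$, from any start, traverses any given edge with probability at least $1/2$.*

*Proof.* Give every edge unit resistance. We claim that within the subgraph induced by a unit and $h_0$, the effective resistance from the root to $h_0$ is at most $3$. For a leaf, there is a path of length at most three. At higher levels, the root has internally disjoint paths of length two to the roots of $U_1^{00}$ and $U_k^{00}$. Induction and the series and parallel laws give the bound $(2+3)/2\le3$.

Every node is thus within resistance $4$ of $h_0$, and any two nodes are within resistance $8$. The commute time between two nodes equals $2|E|$ times their effective resistance [13], so all expected hitting times are at most $16|E|$.

From $v$, the expected time until the walk traverses a given arc $u\to v$ is $2|E|$. Indeed, this is the mean return time of the chain on arcs, whose stationary distribution is uniform. The expected time to traverse a given edge is therefore at most $18|E|<36n$, and Markov's inequality finishes the proof. ∎

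#### A.1.4 Proofs of the Theorems

*Proof of Theorem 3.1.* Put

$$\theta=\sqrt{\log n},\qquad d=\lceil\theta\rceil,\qquad k=\Big\lfloor\tfrac14(n/6)^{1/d}\Big\rfloor.$$

For large $n$ we have $k\ge2$ and $L\le n/6$. By (2), some $t\ge1$ gives exactly $n$ nodes and fewer than $2n$ edges. Moreover, $k^d\ge n/(6\cdot8^d)$ and $k\le2^\theta/4$. For large $n$ it follows that

$$\frac{k^d}{20kd}\ \ge\ \frac{n}{240(\theta+1)2^{4\theta}}\ >\ \frac{n}{2^{5\theta}}.$$

Lemma A.6 gives (a). Lemma A.7 gives (b), and hence non-isomorphism. By Lemma A.8, the probability that $m$ walks miss some edge is at most $2n\cdot2^{-m}$, which gives (c). ∎

*Proof of Theorem 3.2.* Every matching lies in some DFS tree: on first visiting a node, move to its partner if the partner is unvisited. By Vizing's theorem [14], the edges of a graph of maximum degree at most $\Delta$ split into $\Delta+1$ matchings. So with positive probability, the trees in a batch of $\Delta+1$ searches cover the graph.

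If $G$ and $H$ have the same batch distribution, each is therefore isomorphic to a spanning subgraph of the other. Hence $G\cong H$. Taking $\Delta=n-1$ gives the upper bound, and Theorem 3.1 gives the lower bound. ∎

### A.2 Completeness of Frontier Search (Lemma 4.1, Theorem 4.2, Corollary 4.3)

The usual halving argument isolates one member of a family of graphs using few adjacency tests. We randomize the answers to keep the tests sparse on every subset of nodes.

**Lemma A.9 (Sparse Isolation).** *Let $\mathcal F$ be a nonempty family of edge sets on $[n]$. Suppose that for every $Y\subseteq[n]$, its members induce at most $2n^{|Y|}$ distinct graphs on $Y$. Then there are $F^*\in\mathcal F$ and a union $Q$ of $\lceil5\log n\rceil$ forests on $[n]$ such that no other member of $\mathcal F$ agrees with $F^*$ on all pairs in $Q$.*

*Proof.* Start with $Q=\varnothing$. While at least two members remain, choose a pair on which they disagree and add it to $Q$. Toss a fair coin, and keep either the members that contain the pair or those that omit it. The process ends with a single member $F^*$, and no other member agrees with it on $Q$.

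Fix $Y$. Let $c_Y$ be the number of pairs of $Q$ inside $Y$, and let $M_Y$ be the number of distinct graphs that the remaining members induce on $Y$. A test inside $Y$ increases $c_Y$ by one and halves $M_Y$ in expectation. Any other test leaves $c_Y$ unchanged and cannot increase $M_Y$. Thus $2^{c_Y}M_Y$ is a supermartingale.

The process has at most $\binom n2$ steps and ends with $M_Y=1$, so at the end $\mathbb E[2^{c_Y}]\le2n^{|Y|}$. By Markov's inequality,

$$\Pr\big[c_Y\ge1+2|Y|\log n\big]\le n^{-|Y|}.$$

Since $\sum_{u\ge2}\binom nu n^{-u}\le e-2<1$, some outcome satisfies

$$c_Y<1+2|Y|\log n\le5(|Y|-1)\log n\qquad\text{for all }|Y|\ge2.$$

Nash-Williams' theorem [15] states that an edge set is a union of $a$ forests if every nonempty node set $Y$ spans at most $a(|Y|-1)$ of its edges. Apply it to $Q$. ∎

*Proof of Lemma 4.1.* Identify $V(G)$ with $[n]$, and fix a spanning tree $T$ of $G$. All graphs on $[n]$ below carry the node features of $G$. Let $\mathcal F$ consist of those that contain $T$ and are isomorphic to $G$ or $H$. This family contains $G$. The graph that a member induces on $Y$ is determined by a choice of $G$ or $H$ and an injection of $Y$ into its nodes. So Lemma A.9 applies.

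Split $Q$ into the edges $Q^+$ and the non-edges $Q^-$ of $F^*$. For $\Gamma\in\{G,H\}$, inclusion–exclusion shows that

$$\sum_{A\subseteq Q^-}(-1)^{|A|}\operatorname{emb}(T\cup Q^+\cup A,\ \Gamma)\tag{3}$$

counts the feature-preserving bijections that map $T\cup Q^+$ to edges and $Q^-$ to non-edges. The pullback of $\Gamma$ under such a bijection lies in $\mathcal F$ and agrees with $F^*$ on $Q$, so it equals $F^*$. Conversely, every isomorphism $F^*\to\Gamma$ is counted.

Hence (3) is positive for exactly one of $G,H$ and zero for the other. Some pattern $F=T\cup Q^+\cup A$ must therefore have different counts. This pattern is a union of $T$ and $\lceil5\log n\rceil$ forests, and each forest extends to a spanning tree using edges of $T$. ∎

*Proof of Theorem 4.2.* Let $F=T_1\cup\dots\cup T_m$ be a pattern that is a union of spanning trees. For each $j$, fix a run $\sigma_j$ on $[n]$ with tree $T_j$. Let $\mathcal E$ be the event that the sampled runs equal $(\varphi\sigma_1,\dots,\varphi\sigma_m)$ for some feature-preserving bijection $\varphi:[n]\to V(G)$. The batch determines whether $\mathcal E$ occurs.

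Distinct bijections give distinct tuples of runs. A tuple is possible under frontier search exactly when $\varphi$ maps every edge of $F$ to an edge of $G$. Write $\partial_i^{(j)}$ for the frontier sizes in the $j$-th record. By (1), each possible tuple contributes exactly one to the following expectation:

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\prod_{j=1}^m\big(n\,\partial_1^{(j)}\cdots\partial_{n-1}^{(j)}\big)\Big]=\operatorname{emb}(F,G).$$

The batch distribution thus determines all these counts. By Lemma 4.1, it determines $G$ up to isomorphism. ∎

*Proof of Corollary 4.3.* Only finitely many batches occur, so we may view $g$ as a vector. For each pair $G\not\cong H$, Theorem 4.2 shows that the vectors $g$ with equal expectations on $G$ and $H$ form a hyperplane. The complement of these finitely many hyperplanes is open and nonempty, so the model class contains some $g$ in it. Its expectation takes distinct values on distinct isomorphism classes. Let $\psi$ interpolate $f$ at these values. ∎

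### A.3 Further Properties of Frontier Search (Propositions 4.4 and 4.5)

*Proof of Proposition 4.4.* Let $N=2^k$. Take a node set $X=[N]$ with one common feature, and $k$ *anchors*, each with a feature of its own. For every even permutation $\sigma$ of $X$, add a path $w_{\sigma,1},\dots,w_{\sigma,N}$. Give $w_{\sigma,i}$ a new feature indexed by $i$, and join it to $\sigma(i)\in X$. This is the standard way to encode a permutation group in a graph: a permutation of $X$ extends to the added paths exactly when it is even.

For each bijection $\beta$ from $X$ to the subsets of the anchors, form $H_\beta$ by joining every $v\in X$ to the anchors in $\beta(v)$. Then $H_\beta\cong H_{\beta'}$ exactly when $\beta^{-1}\beta'$ is even. The bijections thus fall into two equally large parity classes, which give two non-isomorphic graphs. These have $n=k+N+N\cdot N!/2$ nodes, so $k=\Theta(\log\log n)$.

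Let $m\le k/(4\log k)$. Fix $m$ records before renaming, and let $\mathcal B$ be the set of bijections under which all of them are possible. By (1), their joint probability is the same for all $\beta\in\mathcal B$. It suffices to find a parity-reversing involution on $\mathcal B$. Averaging over each parity class and then renaming will give equal batch distributions.

Call $v\in X$ *free* if, in every record, it is neither the parent of an anchor nor within $s$ positions of one. At least $2^k-mk(2s+1)$ nodes are free. The *signature* of $v$ consists of $|\beta(v)|$ and, for each record:

- the number of anchors preceding $v$;
- the number of those anchors that lie in $\beta(v)$;
- the anchor that is the parent of $v$, if there is one.

There are at most $(k+1)^{3m+1}\le2^{(3/4+o(1))k}$ signatures. For large $k$, two free nodes therefore share a signature. Take the lexicographically first such pair $u,v$, and exchange $\beta(u)$ with $\beta(v)$.

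This exchange preserves all tree edges, degrees and window entries. It also preserves the frontier size of every prefix that contains both or neither of $u,v$. Suppose that a prefix $W$ contains only one of them, say $u$. No anchor lies between $u$ and $v$, so the anchors in $W$ are exactly those preceding both. The affected edges contribute $|\beta(u)\setminus W|+|\beta(v)\cap W|$ to the frontier, and equality of signatures shows that this is unchanged.

The new bijection thus lies in $\mathcal B$ and has the opposite parity. All signatures are unchanged, so the map is an involution. ∎

*Proof of Proposition 4.5.* Suppose that $u$ is visited before $v$. Condition on the history up to the step at which $v$ is entered, and on $v$ being entered at that step. The entering edge is uniform among at most $\deg v$ frontier edges, one of which is $uv$. The case in which $v$ comes first is symmetric. This proves the first claim.

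In $G_x$, pendant edges lie in every spanning tree, and each edge that avoids the hubs is included with probability at least $1/4$. It remains to treat the hub edges of a leaf $r,p,q,o$.

Give all edges independent exponential lengths of mean one. By memorylessness, the shortest-path tree from a uniform start has the distribution of the frontier-search tree. Choose another leaf $r',p',q',o'$ whose root shares a connector $z$ with $r$. With probability at least an absolute constant, both of the following hold:

- the edges $rp$ and $pq$ have length greater than $6$;
- the edges $rz$, $zr'$, $r'p'$, $p'q'$ and the four hub edges of the two leaves have length less than $1$.

On this event, $rp$ and $pq$ both have shorter detours and lie on no shortest path. A spanning tree that omits them must contain both hub edges of the leaf. Every edge is thus included with probability at least an absolute constant, and a union bound over the fewer than $2n$ edges completes the proof. ∎
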